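\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ball}{\mathbb{B}^p}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Reg}{\textnormal{Net-Reg}}
\newcommand{\CCV}{\textnormal{Net-CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sx}{\mathsf{x}}

\begin{document}
\title{\textbf{The Optimal Regret--Violation Trade-Off in Distributed Online Nonconvex Optimization with One-Point Bandit Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of agents facing nonconvex losses and convex constraints that change adversarially. Each agent evaluates its own functions at one point per iteration and sends compressed messages over a time-varying directed graph. For $T$ iterations and $\theta\in(3/4,5/6]$, Zhang et al.\ obtained $\Oh(T^{\theta})$ first-order network regret with $\Oh(T^{7/4-\theta})$ cumulative constraint violation, or $\Oh(T^{5/2-2\theta})$ violation under Slater's condition. We propose a projective cutting-plane algorithm and determine the optimal exponents. If the agents are charged at the points they evaluate, the algorithm has $\Ot(T^{\theta})$ regret and $\Ot(T^{1-\theta})$ violation for every $\theta\in[2/3,1)$. If the evaluated point may differ from the decision, as in that work, it has $\Ot(T^{2/3})$ regret and $\Oh(\log^2T)$ violation. These bounds hold with high probability against an adaptive adversary, without Slater's condition, and with $\Ot(T^{2/3})$ bits per link in total. We also prove that every algorithm has regret $\Omega(T^{2/3})$, and that in the first setting a high-probability regret guarantee of $T^\theta$ forces violation $\Omega(T^{1-\theta})$. Both lower bounds hold even under Slater's condition.
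\end{abstract}

\begin{IEEEkeywords}
Bandit feedback, compression, cutting planes, first-order regret, lower bounds, multi-agent online optimization, time-varying constraints.
\end{IEEEkeywords}

\section{Introduction}
In distributed online optimization, $n$ agents play against an adversary for $T$ iterations. In iteration $t$, agent $i$ picks a point $x_{i,t}$ of a convex set $\X\subseteq\mathbb{R}^p$. Only afterwards does it learn something about its private loss $f_{i,t}$ and its private constraint $g_{i,t}\le\mathbf{0}$. Every agent is judged on the average loss $f_t=\frac1n\sum_jf_{j,t}$ and on the constraints of all agents. For nonconvex losses, the authors of \cite{Lu} measure performance against a feasible point $y$ by the first-order regret
\[
\sum_{t=1}^T\ip{\nabla f_t(x_{i,t})}{x_{i,t}-y},
\]
which accumulates the residual of the variational inequality for stationarity.

Time-varying constraints are best understood for one agent with convex losses and full information. The authors of \cite{SV1} obtain $\Oh(\sqrt T)$ regret and $\Ot(\sqrt T)$ cumulative constraint violation. The logarithm can be removed at a polynomial cost in $p$ \cite{SC}, and the exponent of the violation can be lowered in dimension two \cite{BMV}. The authors of \cite{SV2} trade $\Ot(\sqrt{pT}+T^\theta)$ regret against $\Ot(pT^{1-\theta})$ violation. Networks with convex losses are treated in \cite{Yi}, under full information and under two-point bandit feedback.

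Much less is known when both functions are evaluated at a single point. For convex losses, the authors of \cite{Sarkar} bound both metrics by $\Ot(T^{3/4})$ for one agent, and the authors of \cite{ZhangC} obtain $\Oh(T^{3/4+c})$ regret and $\Oh(T^{1-c/2})$ violation on networks, where $c\in(0,1/4)$. For nonconvex losses, the best result that we know is \cite[Theorem~1]{Zhang}. For every choice of its parameters, the regret exponent there exceeds $3/4$, and the violation exponent exceeds $5/6$, or $2/3$ under Slater's condition. \emph{What is the smallest first-order regret attainable with one-point feedback} (Question~1)? \emph{How much violation must accompany a given regret, and does Slater's condition change the exponent} (Question~2)?

Compressed communication has been studied mainly for convex losses without inequality constraints \cite{Tu,Yang,Zhou}. The algorithms of \cite{Zhang} handle constraints and time-varying directed graphs, but they transmit in every iteration and send an uncompressed vector whenever a link appears. \emph{Can the best rates be reached with a sublinear number of bits} (Question~3)?

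We answer the three questions, up to logarithmic factors in $T$. Two settings have to be distinguished. In the \emph{strict} setting, used in \cite{ZhangC}, an agent evaluates its functions at its decision. In the \emph{free} setting, which contains the protocol of \cite{Zhang}, the two points may differ. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm1} gives $\Ot(T^\theta)$ regret and $\Ot(T^{1-\theta})$ violation in the strict setting for all $\theta\in[2/3,1)$. In the free setting it gives $\Ot(T^{2/3})$ regret and $\Oh(\log^2T)$ violation. It does not use Slater's condition. The strict pair $(T^{2/3},T^{1/3})$ is already polynomially smaller, in both entries, than every pair in \cite[Theorem~1]{Zhang}.
\item Theorem~\ref{thm2} shows that the exponent $2/3$ is optimal in both settings and that the exponent $1-\theta$ is optimal in the strict setting, even under Slater's condition. Together the theorems answer Questions~1 and~2.
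\item At regret $\Ot(T^\theta)$, each link carries $\Ot(T^{2-2\theta})$ bits over the whole run. This answers Question~3.
\end{itemize}
TABLE~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Distributed optimization with time-varying constraints and one-point feedback.}\label{tab}
\begin{tabular}{c|c|c|c|c|c}
\hline
Reference&Losses&Setting&Slater&Regret&Violation\\\hline
\cite{ZhangC}&Convex&Strict&No&$\Oh(T^{3/4+c})$, $c\in(0,\frac14)$&$\Oh(T^{1-c/2})$\\
\cite{Zhang}&Nonconvex&Free&No&$\Oh(T^{\theta})$, $\theta\in(\frac34,\frac56]$&$\Oh(T^{7/4-\theta})$\\
\cite{Zhang}&Nonconvex&Free&Yes&$\Oh(T^{\theta})$, $\theta\in(\frac34,\frac56]$&$\Oh(T^{5/2-2\theta})$\\\hline
Theorem~\ref{thm1}&Nonconvex&Free&No&$\Ot(T^{2/3})$&$\Oh(\log^2T)$\\
Theorem~\ref{thm1}&Nonconvex&Strict&No&$\Ot(T^{\theta})$, $\theta\in[\frac23,1)$&$\Ot(T^{1-\theta})$\\\hline
Theorem~\ref{thm2}&Nonconvex&Both&Yes&$\Omega(T^{2/3})$&--\\
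Theorem~\ref{thm2}&Nonconvex&Strict&Yes&if $\Oh(T^\theta)$&then $\Omega(T^{1-\theta})$\\\hline
\end{tabular}
\end{table}

Several of our tools come from earlier work. Shallow ellipsoid cuts are classical \cite{GLS} and have been applied to convex bandits in \cite{Agarwal,HL,LG}. Recentering by projective maps goes back to \cite{Karmarkar}. The idea of estimating a minorant of a convex function from one evaluation appears in \cite{BLE}. Our loss learner combines gradient descent \cite{Zinkevich}, one-point smoothing \cite{FKM,ST}, blocking \cite{Wan}, and interleaving to absorb delay \cite{WO}. The lower bounds use the fact, exploited in \cite{Shamir}, that evaluations near a minimizer carry little information. Random constraint offsets are used in \cite{Aggarwal} to prove lower bounds under noisy feedback, whereas our feedback is exact. The new ingredients are a single determinant that accounts for both the regret budget and the location of the feasible set, an exact identity that turns observed violation into a shallow cut, and an adversary that charges first-order regret for all information about the constraints.

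Section~II states the problem. Section~III presents the algorithm and its guarantees, Section~IV gives the lower bounds, and Section~V concludes. The Appendix contains the proofs.

\noindent\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\Ball$ for the closed unit ball of $\mathbb{R}^p$. The set $\mathcal{D}=\{\pm e_1,\dots,\pm e_p\}$ consists of the signed coordinate vectors. The operator $\col$ stacks its arguments, $\mathcal{P}_{\mathbb{K}}$ projects onto $\mathbb{K}$, and $[\cdot]_+$ takes the positive part of each entry. Constants in $\Oh$ and $\Omega$ may depend on $n$, $p$ and the constants in the assumptions, and $\Ot$ also hides logarithms.

\section{Problem Formulation}
In iteration $t$, the adversary fixes functions $f_{i,t}:\X\to\mathbb{R}$ and $g_{i,t}:\X\to\mathbb{R}^{m_i}$ for $i\in[n]$, and a directed graph $([n],\mathcal{E}_t)$. Agent $i$ then selects a decision $x_{i,t}\in\X$ and a query $q_{i,t}\in\X$, and observes only $f_{i,t}(q_{i,t})$ and $g_{i,t}(q_{i,t})$. Messages travel once along the edges in $\mathcal{E}_t$. The strict setting requires $q_{i,t}=x_{i,t}$, and the free setting does not. An \emph{adaptive} adversary may use everything that happened before iteration $t$, but not the random draws of iteration $t$. An \emph{oblivious} adversary fixes the whole sequence in advance.

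Let $g_t=\col(g_{1,t},\dots,g_{n,t})$ and $\mathcal{X}_T=\{y\in\X:g_t(y)\le\mathbf{0}\text{ for all }t\in[T]\}$. We use the network regret and network cumulative constraint violation of \cite{Zhang}:
\begin{align}
\Reg(T)&=\frac1n\sum_{i=1}^n\sup_{y\in\mathcal{X}_T}\sum_{t=1}^T\ip{\nabla f_t(x_{i,t})}{x_{i,t}-y},\\
\CCV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\end{align}
The same quantities with $q_{i,t}$ in place of $x_{i,t}$ are denoted by $\Reg^q(T)$ and $\CCV^q(T)$. An algorithm for the free setting becomes one for the strict setting by playing its queries, and these are then its regret and violation.

\begin{assumption}
The set $\X$ is closed and convex, and $r\Ball\subseteq\X\subseteq R\Ball$ with $r>0$.
\end{assumption}
\begin{assumption}
On $\X$, each $f_{i,t}$ is differentiable with $|f_{i,t}|\le F$ and $\|\nabla f_{i,t}\|\le G_1$. Each $g_{i,t}$ is $G_2$-Lipschitz and has convex components. The set $\mathcal{X}_T$ is nonempty in every run.
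\end{assumption}
\begin{assumption}
Each $\nabla f_{i,t}$ is $L$-Lipschitz on $\X$.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs is strongly connected.
\end{assumption}
\begin{assumption}
The agents have a possibly random compressor $\mathcal{C}:\mathbb{R}^p\to\mathbb{R}^p$ with $\E\|\mathcal{C}(x)-x\|^2\le C$ for all $x$.
\end{assumption}
All these constants are taken to be positive. Slater's condition with margin $c>0$ asks for a point of $\X$ at which every component of every $g_t$ is at most $-c$. We use it only to strengthen the lower bounds.

\begin{remark}
Each of these conditions is used in \cite{Zhang}. The bound on $|f_{i,t}|$ is derived there from a bound at one point. We do not need differentiable constraints or doubly stochastic weights. On the other hand, our agents have distinct labels, relay messages, and know $n$ and the constants above.
\end{remark}

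\section{Compressed Distributed Projective Cutting-Plane Algorithm\\with One-Point Bandit Feedback}
\subsection{Algorithm Description}
The inputs are a smoothing radius $\delta\in(0,1]$, a probing probability $\gamma\in(0,1/2]$, an integer block length $\tau\ge d:=nB$, and a failure probability $\varepsilon\in(0,1]$. Define
\begin{gather}
\beta=\frac1{4p},\quad\sigma=\frac1{8p^2},\quad\kappa=\frac1{64p^3},\quad\Lambda=\frac{p(p+3)}{p+2},\quad\iota=\ln\frac{15np^2T^2R}{r\varepsilon},\nonumber\\
k=3(p+\ln T),\quad\Gamma=\frac{2kF}{\delta}+2G_1R,\quad\Phi=G_1R\sqrt{\tau T}+7\Gamma\sqrt{\iota T}+LR^2\delta^2T,\label{par}\\
U=32\Phi/\kappa^3,\quad H=100p\iota/\kappa^2,\quad N=24\iota/\kappa^2.\nonumber
\end{gather}

\emph{1) Communication.} To \emph{broadcast $x$ with tolerance $\epsilon$}, an agent computes $\mathcal{C}(x/\varrho)$ with $\varrho=\epsilon\exp(-\iota/2)/\sqrt C$, and stamps it with its label and the current iteration $t$. Every holder forwards this message unchanged in iterations $t+1,\dots,t+d$. All agents, including the sender, decode it as $\varrho\,\mathcal{C}(x/\varrho)$. By Assumption~4, the set of holders grows in every $B$ iterations until it is $[n]$. Hence all agents have the message at the end of iteration $t+d$.

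\emph{2) The state.} All agents keep the same invertible matrix $P\in\mathbb{R}^{(p+1)\times(p+1)}$. It encodes affine maps $s:\mathbb{R}^p\to\mathbb{R}$ and $a:\mathbb{R}^p\to\mathbb{R}^p$ through
\[
P\,\col(1,y)=\col\big(s(y),a(y)\big).
\]
Initially $s\equiv1$ and $a(y)=y/R$. The algorithm maintains $\|a(y)\|\le s(y)$ for all feasible $y$, and $Us(y)$ serves as the unspent regret budget against $y$. There are three operations $(s,a)\mapsto(s',a')$:
\begin{align}
\mathrm{Cut}(e):&\quad s'=s,\quad a'=\Big(1+\frac1{2p^2}\Big)^{-1/2}\Big(I+\frac{ee^\top}p\Big)^{1/2}\Big(a+\frac{1-\beta}{2(p+1)}se\Big),\\
\mathrm{Lift}:&\quad s'=s+1,\quad a'=a,\\
\mathrm{Tilt}(\alpha_0,\alpha):&\quad s'=\alpha_0s+\ip\alpha a,\quad a'=s\alpha+(\nu^2I+\alpha\alpha^\top)^{1/2}a.
\end{align}
Here $e$ is a unit vector, $\alpha_0>\|\alpha\|$, and $\nu=(\alpha_0^2-\|\alpha\|^2)^{1/2}$.

Let $\mathbb{K}=\{\lambda\,\col(1,x):\lambda\ge0,\ x\in\X\}$, a closed convex cone. To \emph{prepare} the state, the agents repeatedly apply the first applicable rule below, until neither applies.
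\begin{itemize}
\item[(P1)] If $\bar x=P^{-1}\col(1,\beta e)\notin\mathbb{K}$ for some $e\in\mathcal{D}$, take the first such $e$. Apply Cut with the normalized gradient of the affine function $v\mapsto\ip{\bar x-\mathcal{P}_{\mathbb{K}}(\bar x)}{P^{-1}\col(1,v)}$.
\item[(P2)] If $[P^{-1}]_{11}>1$, apply Lift.
\end{itemize}
Preparation uses no feedback and no communication. A prepared state has $\omega:=[P^{-1}]_{11}\in(0,1]$ by Lemma~\ref{lem:geo}, so we can define $w,c\in\mathbb{R}^p$, $A\in\mathbb{R}^{p\times p}$ and a projective map $X$ by
\begin{equation}
P^{-1}=\omega\begin{pmatrix}1&w^\top\\c&A+cw^\top\end{pmatrix},\qquad X(v)=c+\frac{Av}{1+\ip wv}.\label{chart}
\end{equation}

\emph{3) Decisions and queries.} Time is divided into epochs. During an epoch the state is fixed and prepared, and the iterations are grouped into blocks $b=1,2,\dots$ of length $\tau$. Block $b$ has a center $z_b\in\Ball$ common to all agents.

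In iteration $t$ of block $b$, agent $i$ makes three independent draws: a coin $\chi_{i,t}\in\{0,1\}$ with mean $\gamma$, a point $u_{i,t}\in\Ball$ with density $\rho(u)\propto\exp(-k\|u\|^2/2)$, and a uniform point $u'_{i,t}\in\Ball$. It sets
\begin{equation}
x_{i,t}=c+\kappa A(z_b+\delta u_{i,t}),\qquad
q_{i,t}=\begin{cases}x_{i,t},&\chi_{i,t}=0,\\X(\sigma u'_{i,t}),&\chi_{i,t}=1.\end{cases}\label{play}
\end{equation}
A query with $\chi_{i,t}=1$ is called a \emph{probe}.

\emph{4) Learning the losses.} The gradient estimate is
\begin{equation}
\hat\nabla_{i,t}=\frac{1-\chi_{i,t}}{1-\gamma}\,\frac k\delta\,f_{i,t}(q_{i,t})\,u_{i,t}.\label{est}
\end{equation}
The decision is drawn from the smoothing distribution itself. Thus \eqref{est} estimates the mean gradient at the decision almost without bias, and smoothing costs $\Oh(\delta^2)$ per iteration instead of $\Oh(\delta)$.

Each agent broadcasts the sum of its estimates over each block. Let $S_b$ be the average of the $n$ decoded sums of block $b$. It is known to everyone at the end of block $b+1$, when block $b$ is \emph{booked}. With $S$ denoting the sum of $S_b$ over the booked blocks of the epoch, put
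\begin{equation}
\lambda=\frac{\omega\|S\|}U,\qquad\alpha_0=1+\lambda-\frac{\kappa^2}{16},\qquad\alpha=\frac\omega U\Big(\|S\|w+\frac S\kappa\Big).\label{tilt}
\end{equation}
A large $\|S\|$ means that the agents have outperformed the point $c$. This gain pays for a Tilt, which moves $c$.

\emph{5) Learning the constraints.} Define
\begin{gather}
h_{i,t}(x)=\Big[\frac{\|[g_{i,t}(x)]_+\|}{2G_2R}-\frac1T\Big]_+,\qquad\tilde h_{i,t}(v)=\frac{1+\ip wv}2\,h_{i,t}(X(v)),\label{h}\\
\psi_e(u)=\frac{p+2}2(1-\|u\|^2)(1+\ip eu),\qquad e\in\mathcal{D},\nonumber\\
K_e(u)=\col\big((p+1)\psi_e(u)+\ip{\nabla\psi_e(u)}u,\ -\nabla\psi_e(u)/\sigma\big).\nonumber
\end{gather}
Agent $i$ can compute $\xi_{i,t}=\chi_{i,t}\tilde h_{i,t}(\sigma u'_{i,t})$ from its feedback. It keeps a counter and $2p$ affine functions,
\begin{equation}
H_i=\sum_t\xi_{i,t},\qquad M_{i,e}(v)=\sum_t\xi_{i,t}\ip{K_e(u'_{i,t})}{\col(1,v)},\label{stat}
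\end{equation}
where the sums run over the current epoch. When $H_i$ reaches $H$, one of these functions yields a cut, and the agent raises an alarm. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Compressed Distributed Projective Cutting-Plane Algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta,\gamma,\tau,\varepsilon$. \textbf{Initialize:} $s\equiv1$, $a(y)=y/R$.
\FOR{each epoch, until $T$ iterations have been played}
\STATE Prepare $P$, discard old messages, and set $z_1$, $z_2$, $S$, $H_i$, $M_{i,e}$ to zero.
\FOR{$b=1,2,\dots$ and each iteration $t$ of block $b$, at every agent $i$}
\STATE Select $x_{i,t}$ and $q_{i,t}$ by \eqref{play}, observe the feedback, and compute \eqref{est} and \eqref{stat}.
\STATE If $H_i\ge H$ for the first time in the epoch, choose $e\in\mathcal{D}$ maximizing $M_{i,e}(\sigma\Lambda e)$ and broadcast the \emph{alarm} $\nabla M_{i,e}/\|\nabla M_{i,e}\|$ with tolerance $\beta/6$.
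\STATE If $t$ ends block $b$, broadcast the block sum of \eqref{est} with tolerance $\Gamma/T$.
\IF{some alarm of this epoch has stamp $t-d$}
\STATE Let $\hat e$ be the decoded alarm with this stamp and the smallest label.
\STATE Apply $\mathrm{Cut}(\hat e/\|\hat e\|)$, multiply $P$ by $1-\kappa$, and end the epoch.
\ELSIF{$t$ ends block $b$ and $b\ge2$}
\STATE Book block $b-1$: set $S\leftarrow S+S_{b-1}$ and $z_{b+1}=\mathcal{P}_{\Ball}(z_{b-1}-S_{b-1}/\Phi)$.
\STATE Compute \eqref{tilt}. If $\lambda\ge\kappa^2/2$, apply $\mathrm{Tilt}(\alpha_0,\alpha)$ and end the epoch.
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\{x_{i,t}\}$ in the free setting, $\{q_{i,t}\}$ in the strict setting.
\end{algorithmic}
\end{algorithm}

An \emph{update} is one application of (P1) or (P2), or the change of $P$ that ends an epoch. Every update depends only on messages that all agents hold, so the agents stay synchronized. For definiteness, the zero vector is normalized to $e_1$. If a Tilt is undefined, or the number of updates exceeds $N$, the agents \emph{abort} and use the origin from then on. We will show that this has probability at most $\varepsilon$.

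\subsection{Performance Analysis}
\begin{theorem}\label{thm1}
Let Assumptions 1--5 hold and let the adversary be adaptive. With probability at least $1-\varepsilon$, Algorithm~\ref{alg} satisfies
\begin{align}
\Reg(T)&\le9p\iota U,\label{t1}\\
\Reg^q(T)&\le9p\iota U+4G_1R(2\gamma T+\iota),\label{t2}\\
\max\{\CCV(T),\CCV^q(T)\}&\le150\,nG_2RN(H+d)/\gamma.\label{t3}
\end{align}
In particular, let $\theta\in[2/3,1)$, $\delta=T^{-1/6}$, $\tau=\max\{d,\lceil T^{2\theta-1}\rceil\}$ and $\varepsilon=1/(16T)$. Then the following bounds hold with probability at least $1-\varepsilon$, and also in expectation.

\noindent(i) Strict setting: if $\gamma=T^{\theta-1}/2$, then
\[
\Reg^q(T)=\Oh(T^\theta\log T+T^{2/3}\log^{5/2}T),\qquad\CCV^q(T)=\Oh(T^{1-\theta}\log^2T).
\]
(ii) Free setting: if $\gamma=1/2$ and $\theta=2/3$, then
\[
\Reg(T)=\Oh(T^{2/3}\log^{5/2}T),\qquad\CCV(T)=\Oh(\log^2T).
\]
In both cases each link carries $\Oh(T^{2-2\theta}+\log T)$ messages. If $\mathcal{C}$ rounds each entry to the nearest integer, each message has $\Oh(\log T)$ bits.
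\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
At regret exponent $5/6$, the violation exponent in \cite{Zhang} is $11/12$, or $5/6$ under Slater's condition. Part (i) lowers it to $1/6$ without that condition. For convex losses, first-order regret dominates the usual regret, so part (i) also improves the static bounds of \cite{ZhangC} for smooth convex losses. The improvement concerns the growth in $T$. The factors depending on the dimension are polynomial but large, of order $p^{11}$ for regret and $p^{13}$ for violation up to logarithms, and we have not optimized them. For short horizons the bounds of \cite{Zhang} can be smaller.
\end{remark}

\begin{remark}
The horizon need not be known. Restart the algorithm on segments of lengths $1,2,4,\dots$, and pad the last segment with zero functions in the analysis. The feasible set of each segment contains $\mathcal{X}_T$, so the expected bounds add up. They keep their orders, except that the violation in (ii) becomes $\Oh(\log^3T)$.
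\end{remark}

\section{Lower Bounds under One-Point Bandit Feedback}
In this section $n$ and $p$ are arbitrary, $\X=\Ball$, and the agents may share all their information instantly. An adversary is \emph{admissible} if, in every run, it satisfies Assumptions~2 and~3 with $F=G_1=G_2=L=2$ and Slater's condition with margin $1/8$.

\begin{theorem}\label{thm2}
(i) For every algorithm, in either setting, some admissible oblivious adversary forces
\[
\E[\Reg(T)]\ge\frac{T^{2/3}}{18n^{1/3}}.
\]
Now consider an algorithm for the strict setting, and let $1\le\bar R\le T/256$.

\noindent(ii) If $\E[\Reg(T)]\le\bar R$ against all admissible adaptive adversaries, then one of them forces
\begin{equation}
\E[\CCV(T)]\ge10^{-6}\,T/\bar R.\label{lb}
\end{equation}
(iii) If $\Prob(\Reg(T)>\bar R)\le1/(16T)$ against all admissible oblivious adversaries, then one of them forces \eqref{lb}.
\end{theorem}
\begin{proof}
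See Appendix~C.
\end{proof}

\begin{remark}
Let $\theta\in[0,1)$ and $\theta'\ge0$. Against adaptive adversaries, expected regret $\Ot(T^\theta)$ and expected violation $\Ot(T^{\theta'})$ are jointly attainable in the strict setting if and only if
\[
\theta\ge2/3\quad\text{and}\quad\theta+\theta'\ge1.
\]
In the free setting they are attainable if and only if $\theta\ge2/3$. Slater's condition changes neither region. By (iii), restricting to oblivious adversaries does not help an algorithm whose regret bound has the confidence given in Theorem~\ref{thm1}. We do not prove \eqref{lb} for algorithms that only bound the expected regret against oblivious adversaries.
\end{remark}

\section{Conclusions}
We determined the optimal exponents of first-order regret and cumulative constraint violation for distributed online nonconvex optimization with one-point feedback. The best regret has order $T^{2/3}$. Up to logarithms, the best violation is $T$ divided by the regret when queries are charged, and the violation can be polylogarithmic when they are not. Sublinear communication suffices, and Slater's condition is not needed. The sharp logarithmic factors and the sharp dependence on the dimension and the network remain open.

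\appendix
\noindent\emph{A. Useful Lemmas}

Let $\E_t$ denote expectation conditional on everything that precedes the draws of iteration $t$, including the functions of that iteration. In the first lemma, $Z_t$ is determined by the end of iteration $t$.

\begin{lemma}\label{lem:conc}
Let $I\subseteq[T]$ be a fixed interval.

\noindent(i) (\cite[Theorem~3.5]{Pinelis}) If the $Z_t$ are Euclidean vectors with $\E_tZ_t=0$ and $\|Z_t\|\le D$, then $\|\sum_IZ_t\|\le D\sqrt{2|I|\iota}$ with probability at least $1-2\exp(-\iota)$.

\noindent(ii) If $Z_t\in[-1,1]$ and $\eta\in(0,1]$, then $\sum_I(Z_t-\E_tZ_t)\le\eta\sum_I\E_tZ_t^2+\iota/\eta$ with probability at least $1-\exp(-\iota)$.
\end{lemma}
\begin{proof}
For (ii), the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ shows that the running products of $\exp(\eta Z_t-\eta\E_tZ_t-\eta^2\E_tZ_t^2)$ form a supermartingale. Apply Markov's inequality.
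\end{proof}

Define the enlarged feasible set $\Y=(1-\frac1T)\mathcal{X}_T+\frac1T\X$. It satisfies $\mathcal{X}_T\subseteq\Y\subseteq\X$ and contains a ball of radius $r/T$. Its points lie within $2R/T$ of $\mathcal{X}_T$. By Assumption~2, every $h_{i,t}$ is therefore convex, takes values in $[0,1]$, and vanishes on $\Y$.

Call the state \emph{valid} if $P$ is invertible and $\|a\|\le s$ on $\Y$. In that case $s>0$ on $\Y$, and we write $v_y=a(y)/s(y)\in\Ball$.

\begin{lemma}\label{lem:op}
Let the state be valid.

\noindent(i) If $\ip e{v_y}\le\beta$ for all $y\in\Y$, then $\mathrm{Cut}(e)$ preserves validity and increases $\ln|\det P|$ by at least $1/(11p)$.

\noindent(ii) If $[P^{-1}]_{11}>1$, then Lift preserves validity and at least doubles $|\det P|$.

\noindent(iii) $\mathrm{Tilt}(\alpha_0,\alpha)$ preserves validity and multiplies $\det P$ by $\nu^{p+1}$.

\noindent(iv) If $M$ is affine and $M(v_y)<M(v^*)$ for all $y\in\Y$, then $\nabla M\ne0$ and $\ip{\nabla M/\|\nabla M\|}{v_y}\le\|v^*\|$ for all $y\in\Y$.
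\end{lemma}
\begin{proof}
(i) Let $v=v_y$ and $v_1=\ip ev\in[-1,\beta]$. Expanding the square gives
\[
\Big\|\Big(I+\frac{ee^\top}p\Big)^{1/2}\Big(v+\frac{(1-\beta)e}{2(p+1)}\Big)\Big\|^2=\|v\|^2+\frac{(v_1+1)(v_1-\beta)}p+\frac\beta p+\frac{(1-\beta)^2}{4p(p+1)}\le1+\frac1{2p^2}.
\]
Thus $\|a'\|\le s'$ on $\Y$. The increase of $\ln|\det P|$ is
\[
\tfrac12\ln(1+\tfrac1p)-\tfrac p2\ln(1+\tfrac1{2p^2})\ge\tfrac{\ln2}{2p}-\tfrac1{4p}\ge\tfrac1{11p}.
\]

(ii) Lift increases $s$. It adds one to $P_{11}$, which multiplies $\det P$ by $1+[P^{-1}]_{11}$.

(iii) The matrix $(\nu^2I+\alpha\alpha^\top)^{1/2}$ acts as $\alpha_0$ along $\alpha$ and as $\nu$ on the orthogonal complement. Hence $s'^2-\|a'\|^2=\nu^2(s^2-\|a\|^2)$, and the map has determinant $(\alpha_0^2-\|\alpha\|^2)\nu^{p-1}$. Also $s'\ge(\alpha_0-\|\alpha\|)s>0$ on $\Y$.

(iv) The hypothesis says that $\ip{\nabla M}{v_y}<\ip{\nabla M}{v^*}$, and $\Y$ is nonempty.
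\end{proof}

The next lemma shows that the algorithm stays in $\X$, and that probes detect the violation incurred at decisions. From now on, $\E_u$ is expectation over a uniform $u\in\Ball$.

\begin{lemma}\label{lem:geo}
Let the state be prepared, and let $\mathbb{V}=\{v:P^{-1}\col(1,v)\in\mathbb{K}\}$.

\noindent(i) The set $\mathbb{V}$ is convex and contains $2\sigma\Ball$. Moreover, $\omega\in(0,1]$, $\|w\|\le1/(2\sigma)\le1/(16\kappa)$, and $X(\mathbb{V})\subseteq\X$.

\noindent(ii) Each $\tilde h_{j,t}$ is convex on $\mathbb{V}$, and $h_{j,t}(X(v))/4\le\tilde h_{j,t}(v)\le1$ on $\sigma\Ball$.

\noindent(iii) Every $x\in c+2\kappa A\Ball$ lies in $\X$ and satisfies $h_{j,t}(x)\le8\E_u\tilde h_{j,t}(\sigma u)$. In particular, $\|\kappa A\|\le R$.

\noindent(iv) For all $y$, we have $1=\omega(s(y)+\ip w{a(y)})$ and $y=c+\omega Aa(y)$. If the state is valid and $y\in\Y$, then $v_y\in\mathbb{V}$ and $\tilde h_{j,t}(v_y)=0$.
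\end{lemma}
\begin{proof}
(i) The set $\mathbb{V}$ is an affine preimage of $\mathbb{K}$ and contains $\beta\mathcal{D}$. It is therefore convex and contains the ball of radius $\beta/\sqrt p\ge2\sigma$. Nonzero elements of $\mathbb{K}$ have a positive first entry. Taking $v=0$ gives $\omega>0$, and $\omega\le1$ because (P2) does not apply. By \eqref{chart},
\begin{equation}
P^{-1}\col(1,v)=\omega(1+\ip wv)\,\col(1,X(v)),\qquad v\in\mathbb{V},\label{hom}
\end{equation}
with $1+\ip wv>0$. The remaining claims follow.

(ii) By \eqref{hom}, $2\omega\tilde h_{j,t}$ is the perspective of the convex function $h_{j,t}$ composed with an affine map, so it is convex. The bounds follow from $|\ip wv|\le1/2$ on $\sigma\Ball$.

(iii) Write $x=c+Az$ with $\|z\|\le2\kappa=\sigma/(4p)$. Then $|\ip wz|\le1/8$. The point $v=z/(1-\ip wz)$ satisfies $\|v\|\le\sigma/(2p)$ and $X(v)=x$, so $x\in\X$. The ball of radius $\sigma(1-\frac1{2p})$ around $v$ lies in $\sigma\Ball$ and has at least half its volume. Jensen's inequality on this ball and $\tilde h_{j,t}\ge0$ give $\tilde h_{j,t}(v)\le2\E_u\tilde h_{j,t}(\sigma u)$. Now use (ii). The norm bound follows from $\X\subseteq R\Ball$.

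(iv) The identities are the rows of $\col(1,y)=P^{-1}\col(s(y),a(y))$. Dividing this equation by $s(y)$ gives $v_y\in\mathbb{V}$ and $X(v_y)=y$.
\end{proof}

The kernels $K_e$ estimate affine minorants of a convex function. Part (ii) below shows that these minorants cannot all be small near the origin.

\begin{lemma}\label{lem:ker}
(i) If $\varphi$ is convex on a convex set $\mathbb{V}\supseteq2\sigma\Ball$, then
\[
\E_u\big[\varphi(\sigma u)\ip{K_e(u)}{\col(1,v)}\big]\le\varphi(v),\qquad v\in\mathbb{V},\ e\in\mathcal{D}.
\]
(ii) For every $u\in\Ball$, we have $\frac1{2p}\sum_{e\in\mathcal{D}}\ip{K_e(u)}{\col(1,\sigma\Lambda e)}=1$.

\noindent(iii) For every $u\in\Ball$, we have $\|K_e(u)\|\le1/\kappa$.
\end{lemma}
\begin{proof}
(i) The function $\psi_e$ is nonnegative on $\Ball$ and vanishes on its boundary. Since $\E_u\|u\|^2=p/(p+2)$, we have $\E_u\psi_e=1$. The function $\bar\varphi(u)=\varphi(\sigma u)$ is Lipschitz on $\Ball$, and convexity gives
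\[
\bar\varphi(u)+\ip{\nabla\bar\varphi(u)}{v/\sigma-u}\le\varphi(v)
\]
for almost every $u$. Multiply by $\psi_e$, take $\E_u$, and integrate by parts. The left side becomes $\E_u[\bar\varphi\,((p+1)\psi_e+\ip{\nabla\psi_e}{u-v/\sigma})]$, as required.

(ii) Put $\psi=\frac{p+2}2(1-\|u\|^2)$, so that $\nabla\psi_e=-(p+2)(1+\ip eu)u+\psi e$. The averages over $e$ of $\psi_e$, $\ip{\nabla\psi_e}u$ and $\ip{\nabla\psi_e}e$ are $\psi$, $-(p+2)\|u\|^2$ and $\psi-(p+2)\|u\|^2/p$. The average in (ii) is thus
\[
(p+1-\Lambda)\psi+(p+2)(\Lambda/p-1)\|u\|^2=(1-\|u\|^2)+\|u\|^2=1.
\]

(iii) We have $\psi_e\le3p$ and $\|\nabla\psi_e\|\le7.5p$. Hence $\|K_e\|^2\le(13.5p^2)^2+(60p^3)^2\le(64p^3)^2$.
\end{proof}

Let $\bar f_t(z)=f_t(c+\kappa Az)$ on $2\Ball$, with the state of iteration $t$. By Lemma~\ref{lem:geo}(iii), $\nabla\bar f_t$ is bounded by $G_1R$ and is $LR^2$-Lipschitz. For $t$ in block $b$, put
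\[
\ell_{i,t}=\nabla\bar f_t(z_b+\delta u_{i,t}),\qquad\hat\nabla_t=\frac1n\sum_{j=1}^n\hat\nabla_{j,t}.
\]

\begin{lemma}\label{lem:est}
We have $\|\hat\nabla_{i,t}\|\le\Gamma-2G_1R$ and $\|\E_t[\ell_{i,t}-\hat\nabla_t]\|\le G_1R/T$.
\end{lemma}
\begin{proof}
The first claim follows from $\gamma\le1/2$. Let $\rho_1$ be the value of $\rho$ on the unit sphere. The function $\rho-\rho_1$ vanishes there and has gradient $-ku\rho$. Integration by parts gives
\[
\E_t\hat\nabla_t=\frac k\delta\int_{\Ball}\bar f_t(z_b+\delta u)\,u\rho(u)\,du=\int_{\Ball}\nabla\bar f_t(z_b+\delta u)(\rho(u)-\rho_1)\,du.
\]
This differs from $\E_t\ell_{i,t}$ by at most $G_1R\rho_1\mathrm{vol}(\Ball)$. On $\frac12\Ball$ we have $\rho\ge\rho_1\exp(3k/8)$, so $\rho_1\mathrm{vol}(\Ball)\le2^p\exp(-3k/8)\le1/T$.
\end{proof}

\medskip
\noindent\emph{B. Proof of Theorem~\ref{thm1}}

We first fix an event on which the rest of the argument is deterministic. Let $\eta=\kappa/(10\sqrt p)$, so that $H=\iota/\eta^2$. For $t$ in block $b$, define
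\begin{gather*}
Y_{i,t}=\col\big(\ip{\ell_{i,t}-\hat\nabla_t}{z_b}+\delta\ip{\nabla\bar f_t(z_b)}{u_{i,t}},\ \ell_{i,t}-\hat\nabla_t\big),\\
\mu_{i,t}=\E_t\xi_{i,t}=\gamma\E_u\tilde h_{i,t}(\sigma u),\qquad V_{i,e,t}=\xi_{i,t}K_e(u'_{i,t}),\\
Z^{(1)}_t=\frac1n\sum_i\chi_{i,t},\qquad Z^{(2)}_t=\frac1{n^2}\sum_{i,j}\chi_{i,t}h_{j,t}(q_{i,t}).
\end{gather*}
After an abort, these variables and $\xi_{i,t}$ are set to zero.

\begin{lemma}\label{lem:good}
With probability at least $1-\varepsilon$, every decoded message is within its tolerance, and for all $i\in[n]$, $e\in\mathcal{D}$ and intervals $I\subseteq[T]$,
\begin{align}
\Big\|\sum_IY_{i,t}\Big\|&\le6\Gamma\sqrt{|I|\iota},\label{e1}\\
\sum_I\mu_{i,t}&\le2\sum_I\xi_{i,t}+4\iota,\label{e2}\\
\kappa\Big\|\sum_I(V_{i,e,t}-\E_tV_{i,e,t})\Big\|_\infty&\le\eta\sum_I\mu_{i,t}+\iota/\eta,\label{e3}\\
\sum_{t=1}^TZ^{(l)}_t&\le2\sum_{t=1}^T\E_tZ^{(l)}_t+\iota,\qquad l=1,2.\label{e4}
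\end{align}
\end{lemma}
\begin{proof}
There are at most $2nT$ broadcasts. By Markov's inequality, each misses its tolerance with conditional probability at most $\exp(-\iota)$.

Lemma~\ref{lem:est} gives $\|Y_{i,t}\|\le2\Gamma$ and $\|\E_tY_{i,t}\|\le\Gamma/T$. Lemma~\ref{lem:conc}(i), applied to $Y_{i,t}-\E_tY_{i,t}$ with $D=3\Gamma$, then yields \eqref{e1}.

The other bounds come from Lemma~\ref{lem:conc}(ii). For \eqref{e2}, apply it to $-\xi_{i,t}$ with parameter $1/2$. For \eqref{e3}, apply it with parameter $\eta$ to each entry of $\pm\kappa V_{i,e,t}$, whose square is at most $\xi_{i,t}\le1$ by Lemma~\ref{lem:ker}(iii). For \eqref{e4}, apply it to $Z^{(l)}_t\in[0,1]$ with parameter $1$.

The total failure probability is at most $(2nT+3nT^2+4p(p+1)nT^2+2)\exp(-\iota)\le\varepsilon$.
\end{proof}

We work on this event from now on. It covers all intervals and involves no comparator. We may therefore apply it to the random epochs and to points of $\Y$, although these depend on the whole run.

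\begin{lemma}\label{lem:alarm}
In an epoch with a valid state, every decoded alarm $\hat e$ satisfies $\ip{\hat e/\|\hat e\|}{v_y}\le\beta$ for all $y\in\Y$.
\end{lemma}
\begin{proof}
Let $I$ be the part of the epoch up to the alarm of agent $i$. By Lemma~\ref{lem:ker}(ii), the average of $M_{i,e}(\sigma\Lambda e)$ over $\mathcal{D}$ equals $H_i$. The chosen $e$ thus has $M_{i,e}(\sigma\Lambda e)\ge H_i$.

Let $y\in\Y$. Lemmas~\ref{lem:geo} and~\ref{lem:ker}(i) give $\ip{\E_tV_{i,e,t}}{\col(1,v_y)}\le\gamma\tilde h_{i,t}(v_y)=0$. Since $H_i\ge H=\iota/\eta^2\ge4\iota$, inequality \eqref{e2} gives $\sum_I\mu_{i,t}\le3H_i$. The right side of \eqref{e3} is then at most $4\eta H_i$. As $\|\col(1,v_y)\|_1\le2\sqrt p$, we obtain
\[
M_{i,e}(v_y)\le8\sqrt p\,\eta H_i/\kappa=0.8H_i<M_{i,e}(\sigma\Lambda e).
\]
By Lemma~\ref{lem:op}(iv), the unit vector being broadcast has inner product at most $\sigma\Lambda\le2\beta/3$ with $v_y$. Compression and renormalization move it by at most $\beta/3$.
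\end{proof}

Next we bound the regret of one epoch by an affine function of the comparator. Write $\Delta_{i,t}(y)=\ip{\nabla f_t(x_{i,t})}{x_{i,t}-y}$, and note that $|\Delta_{i,t}(y)|\le2G_1R$ on $\X$.

\begin{lemma}\label{lem:epoch}
Consider any moment of an epoch with a valid state. Let $I$ be the union of its booked blocks, and let $\lambda,\alpha_0,\alpha$ be given by \eqref{tilt}. Then $\lambda\le2\kappa^2/3$ and $\|\alpha\|^2\le\lambda$. Moreover, for all $i\in[n]$ and $y\in\Y$,
\begin{equation}
\sum_I\Delta_{i,t}(y)\le U\big(s(y)-\alpha_0s(y)-\ip\alpha{a(y)}\big)\le U\kappa s(y).\label{ep}
\end{equation}
\end{lemma}
\begin{proof}
A block can be booked only if $\tau\le T$. By \eqref{e1}, each booked block has
\begin{equation}
\|S_b\|\le\tau G_1R+6\Gamma\sqrt{\tau\iota}+\Gamma/T\le\Phi\sqrt{\tau/T}\le\Phi.\label{Sb}
\end{equation}
Before the latest booking we had $\lambda<\kappa^2/2$. Hence $\lambda\le\kappa^2/2+\Phi/U\le2\kappa^2/3$. Lemma~\ref{lem:geo}(i) gives $\|\alpha\|\le17\lambda/(16\kappa)$, which implies $\|\alpha\|^2\le\lambda$ and $\|\alpha\|\le3\kappa/4$.

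For $z\in\Ball$, nonexpansiveness of the projection gives
\[
\ip{S_b}{z_b-z}\le\frac\Phi2\big(\|z_b-z\|^2-\|z_{b+2}-z\|^2\big)+\frac{\|S_b\|^2}{2\Phi}.
\]
Sum over the at most $T/\tau$ booked blocks, use $z_1=z_2=0$ and \eqref{Sb}, and choose $z$ to minimize $\ip Sz$. This yields
\begin{equation}
\sum_b\ip{S_b}{z_b}\le\tfrac32\Phi-\|S\|.\label{ogd}
\end{equation}

Fix $y\in\Y$, abbreviate $s=s(y)$ and $a=a(y)$, and put $\zeta=\omega a/\kappa$. By Lemma~\ref{lem:geo}(iv), $y=c+\kappa A\zeta$. For $t$ in block $b$, smoothness of $\bar f_t$ gives
\[
\Delta_{i,t}(y)=\ip{\ell_{i,t}}{z_b+\delta u_{i,t}-\zeta}\le\ip{\hat\nabla_t}{z_b-\zeta}+\ip{Y_{i,t}}{\col(1,-\zeta)}+LR^2\delta^2.
\]
Replacing the block sums of $\hat\nabla_t$ by the $S_b$ costs at most $\Gamma(1+\|\zeta\|)$ in total. From \eqref{e1}, \eqref{par} and \eqref{ogd} we conclude that
\[
\sum_I\Delta_{i,t}(y)\le\sum_b\ip{S_b}{z_b-\zeta}+\Phi(1+\|\zeta\|)\le-\|S\|-\ip S\zeta+\Phi\|\zeta\|+\tfrac52\Phi.
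\]

The identity $1=\omega(s+\ip wa)$ shows that $\|S\|+\ip S\zeta=U(\lambda s+\ip\alpha a)$. Together with $\|a\|\le s$ and $\omega\le1$, it also gives $1\le(1+\|w\|)s\le s/(8\kappa)$. Since $\|\zeta\|\le s/\kappa$, we get
\[
\Phi\|\zeta\|+\tfrac52\Phi\le2\Phi s/\kappa=U\kappa^2s/16.
\]
This proves the first inequality in \eqref{ep}. The second follows from $\kappa^2/16+\|\alpha\|\le\kappa$.
\end{proof}

The determinant now limits the number of updates of all kinds.

\begin{lemma}\label{lem:pot}
Let $J$ be the current number of Lifts, and let $\mathcal{R}_i(y)$ be the sum of $\Delta_{i,t}(y)$ over the booked blocks of all finished epochs. Initially and after every update, the state is valid and
\begin{equation}
\mathcal{R}_i(y)+Us(y)\le U(1+J),\qquad i\in[n],\ y\in\Y.\label{inv}
\end{equation}
Moreover, $J\le7p\iota$, there are at most $N$ updates, and the algorithm does not abort.
\end{lemma}
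\begin{proof}
Validity and \eqref{inv} hold initially. We check that each update preserves them.

\emph{Rule (P1).} Let $M$ be the affine function in the rule. The vector $\bar x-\mathcal{P}_{\mathbb{K}}(\bar x)$ has nonpositive inner product with every element of $\mathbb{K}$, and positive inner product with $\bar x$. Since $P^{-1}\col(1,v_y)=\col(1,y)/s(y)\in\mathbb{K}$, we have $M(v_y)\le0<M(\beta e)$. Parts (iv) and (i) of Lemma~\ref{lem:op} apply, and $s$ does not change.

\emph{Rule (P2).} Lemma~\ref{lem:op}(ii) applies, and both sides of \eqref{inv} grow by $U$.

\emph{An alarm ends the epoch.} Lemmas~\ref{lem:alarm} and~\ref{lem:op}(i) apply. Scaling by $1-\kappa$ preserves validity and lowers $Us(y)$ by $U\kappa s(y)$. By \eqref{ep}, this covers the increase of $\mathcal{R}_i(y)$. The increase of $\ln|\det P|$ is at least
\[
\frac1{11p}+(p+1)\ln(1-\kappa)\ge\frac1{11p}-\frac2{63p^2}\ge\frac{p\kappa^2}8.
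\]

\emph{A Tilt ends the epoch.} Here $\lambda\ge\kappa^2/2$, so $\alpha_0>1$. Lemma~\ref{lem:epoch} gives
\[
\alpha_0^2-\|\alpha\|^2\ge1+2\lambda-\kappa^2/8-\lambda\ge1+3\kappa^2/8.
\]
The Tilt is therefore defined. By Lemma~\ref{lem:op}(iii), it preserves validity and increases $\ln|\det P|$ by at least $p\kappa^2/8$. The first inequality in \eqref{ep} says that $\mathcal{R}_i(y)$ grows by at most $U(s(y)-s'(y))$.

Consequently, after $m$ updates of which $J$ are Lifts,
\begin{equation}
\ln(R^p|\det P|)\ge(m-J)p\kappa^2/8+J\ln2.\label{low}
\end{equation}

For an upper bound, note that $\mathcal{R}_i(y)\ge-2G_1RT\ge-UT$. So \eqref{inv} gives $s\le1+J+T\le2T(1+J)$ on $\Y$, and validity gives $\|P\col(1,y)\|\le2\sqrt2\,T(1+J)$ there. Choose $y_0$ with $y_0+\frac rT\Ball\subseteq\Y$. The vectors $\col(1,y_0)$ and $\col(1,y_0+\frac rTe_l)$, $l\in[p]$, have determinant $(r/T)^p$. Hadamard's inequality for their images under $P$, together with $1+J\le8p\exp(J/(8p))$, yields
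\[
\ln(R^p|\det P|)\le p\ln\frac{RT}r+2p\ln(16\sqrt2\,pT)+\frac J4\le3p\iota+\frac J4.
\]
Compare this with \eqref{low}. Since $\ln2-\frac14\ge\frac37\ge p\kappa^2/8$, we obtain $J\le7p\iota$ and $m\le24\iota/\kappa^2=N$.
\end{proof}

It remains to collect the bounds.

\emph{Regret.} Let $y\in\mathcal{X}_T\subseteq\Y$. Apply \eqref{inv} at the start of the last epoch and \eqref{ep} within it. The booked iterations contribute at most $U(1+J)\le8p\iota U$ to the regret of each agent. There are at most $N+1$ epochs, each with at most $\min\{2\tau,T\}\le2\sqrt{\tau T}$ unbooked iterations. These contribute at most $4(N+1)\Phi\le\iota U$. This proves \eqref{t1}.

Replacing a decision by a probe changes the corresponding term by at most $4G_1R$, uniformly in $y$. Thus \eqref{e4} with $l=1$ gives \eqref{t2}.

\emph{Violation.} An epoch ends at most $d$ iterations after a counter reaches $H$, and counters grow by at most one per iteration. By \eqref{e2}, the sum of $\mu_{j,t}$ over an epoch is at most $2(H+1+d)+4\iota\le3(H+d)$. Hence
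\[
\sum_{j,t}\mu_{j,t}\le\Xi:=6nN(H+d).
\]
Lemma~\ref{lem:geo}(iii) gives $h_{j,t}(x_{i,t})\le8\mu_{j,t}/\gamma$ for all $i,j$, and Lemma~\ref{lem:geo}(ii) gives $n\E_tZ^{(2)}_t\le4\sum_j\mu_{j,t}$. By \eqref{h},
\[
\|[g_t(x)]_+\|\le2G_2R\sum_j\big(h_{j,t}(x)+1/T\big).
\]
Also $h_{j,t}(q_{i,t})\le h_{j,t}(x_{i,t})+\chi_{i,t}h_{j,t}(q_{i,t})$. Using \eqref{e4} with $l=2$, both violations are at most
\[
2G_2R\big(n+8\Xi/\gamma+8\Xi+n\iota\big)\le25G_2R\,\Xi/\gamma,
\]
because $n+n\iota\le\Xi$ and $\gamma\le1/2$. This is \eqref{t3}.

\emph{Rates and communication.} With the stated parameters, $\iota=\Oh(\log T)$ and $\Phi=\Oh(T^\theta+T^{2/3}\log^{3/2}T)$. This gives (i) and (ii). All four metrics are $\Oh(T)$ in every run, so the failure event adds $\Oh(1)$ to their expectations.

Each agent makes at most $T/\tau+N+1$ broadcasts, and each broadcast crosses a given link at most $d$ times. For rounding we may take $C=p/4$. A block sum has norm at most $T\Gamma$ and an alarm has norm one, so every transmitted integer has magnitude $\Oh(T^2\exp(\iota/2))$. Each message, with its stamp, therefore fits in $\Oh(\log T)$ bits.\hfill$\square$

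\medskip
\noindent\emph{C. Proof of Theorem~\ref{thm2}}

The notation of this part is independent of Algorithm~\ref{alg}. We write $\sx$ for the first coordinate of $x$. The adversary hides a uniform sign $\varsigma\in\{-1,1\}$. An \emph{offset} is a fresh independent random variable with density $\phi_0(o)=\cos^2(\pi o/2)$ on $[-1,1]$.

\begin{lemma}\label{lem:info}
Let $b$ be measurable with respect to a $\sigma$-algebra $\mathcal{H}$, and let $o$ be an offset independent of $(\varsigma,\mathcal{H})$. Put $m=\E[\varsigma\mid\mathcal{H}]$ and $m'=\E[\varsigma\mid\mathcal{H},\varsigma b+o]$. Then $\E m'^2-\E m^2\le20\,\E b^2$.
\end{lemma}
\begin{proof}
Condition on $\mathcal{H}$ and let $\phi_\pm=\phi_0(\cdot\mp b)$. The observation has density
\[
\phi=\tfrac{1+m}2\phi_++\tfrac{1-m}2\phi_-\ge\tfrac{1-m^2}4(\phi_++\phi_-).
\]
Bayes' rule gives $m'-m=(1-m^2)(\phi_+-\phi_-)/(2\phi)$. Therefore
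\[
\E[(m'-m)^2\mid\mathcal{H}]\le\int\frac{(\phi_+-\phi_-)^2}{\phi_++\phi_-}\le2\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le8b^2\int\big((\sqrt{\phi_0})'\big)^2=2\pi^2b^2.
\]
The last inequality is Cauchy--Schwarz, applied to the increments of the Lipschitz function $\sqrt{\phi_0}$. Finally, $\E(m'-m)^2=\E m'^2-\E m^2$.
\end{proof}

Let $\mathcal{H}_t$ record the decisions, queries and observations of all agents through iteration $t$, and let $m_t=\E[\varsigma\mid\mathcal{H}_t]$. Given $\mathcal{H}_{t-1}$, the next decisions and queries have a law determined by the algorithm, and they are independent of $\varsigma$.

(i) Let $\epsilon=(80nT)^{-1/3}\le1/4$. Take $g_{i,t}\equiv-1$ and
\[
f_{i,t}(x)=\tfrac12\sx^2+\varsigma\epsilon^{3/2}\sin(\sx/\sqrt\epsilon)+o_{i,t},
\]
where the $o_{i,t}$ are offsets. Every realization is admissible. Applying Lemma~\ref{lem:info} to the $nT$ observations in turn gives $\E m_T^2\le20nT\epsilon^3=1/4$.

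Put $D_\varsigma(\sx)=\sx+\varsigma\epsilon\cos(\sx/\sqrt\epsilon)$. Since $\mathcal{X}_T=\Ball$, an agent whose decisions have first coordinates $\sx_t$ has regret
\[
Q_\varsigma=\sum_tD_\varsigma(\sx_t)\sx_t+\Big|\sum_tD_\varsigma(\sx_t)\Big|\ge-\epsilon^2T/4.
\]
For any fixed decisions, the triangle inequality and $\cos x\ge1-x^2/2$ give
\[
Q_1+Q_{-1}\ge2\sum_t\sx_t^2+2\epsilon\sum_t\cos(\sx_t/\sqrt\epsilon)\ge2\epsilon T.
\]
Each sign has conditional probability at least $(1-|m_T|)/2$ given $\mathcal{H}_T$. Hence
\[
\E[Q_\varsigma+\epsilon^2T/4]\ge\epsilon T(1-\E|m_T|)\ge\epsilon T/2,
\]
and $\E Q_\varsigma\ge\epsilon T/4\ge T^{2/3}/(18n^{1/3})$. Average over the agents, and fix a realization of the sign and the offsets for which the expected regret is at least this large.

(ii) Let $\varpi=1/(10240\bar R)$. Call iteration $t$ \emph{live} if $|m_{t'}|\le1/2$ for all $t'<t$. In the other iterations, all losses are zero and all constraint functions equal $-1$.

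In a live iteration, let $\bar\sx_t=\E[\frac1n\sum_i\sx_{i,t}\mid\mathcal{H}_{t-1}]$, and let $c_t$ be its projection onto $[-1/2,1/2]$. Every agent receives the loss $\frac12(\sx-c_t)^2$. With probability $\varpi$, one uniformly chosen agent receives the constraint function
\begin{equation}
g(x)=\tfrac14+\tfrac18o_t-\varsigma(\sx-c_t),\label{hard}
\end{equation}
where $o_t$ is an offset. All other constraint functions equal $-1$. After the decisions, we reveal whether and to whom \eqref{hard} was given, and include this in $\mathcal{H}_t$. This recursively defines an adaptive adversary. It is admissible, because $g(\varsigma e_1)\le-1/8$.

Put $w_t=\frac1n\sum_i(\sx_{i,t}-c_t)^2$ in live iterations and $w_t=0$ otherwise, and let $W_t=\sum_{t'\le t}w_{t'}$. The losses are determined by $\mathcal{H}_{t-1}$, so only \eqref{hard} is informative. Lemma~\ref{lem:info}, with $b=-8(\sx_{i,t}-c_t)$ for the chosen agent, gives
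\begin{equation}
\E[m_t^2-m_{t-1}^2\mid\mathcal{H}_{t-1}]\le1280\varpi\,\E[w_t\mid\mathcal{H}_{t-1}].\label{inf}
\end{equation}
Next, $g(x)\ge\frac18-|\sx-c_t|\ge\frac1{16}-4(\sx-c_t)^2$. The choice to issue \eqref{hard} is independent of the current decisions, so
\begin{equation}
\E[\CCV(T)]\ge\varpi\,\E\sum_{t\text{ live}}\big[\tfrac1{16}-4w_t\big]_+.\label{vio}
\end{equation}

In a live iteration, the conditional expected regret against the feasible point $\varsigma e_1$ is
\[
\E\Big[\frac1n\sum_i(\sx_{i,t}-c_t)(\sx_{i,t}-\varsigma)\,\Big|\,\mathcal{H}_{t-1}\Big]=\E[w_t\mid\mathcal{H}_{t-1}]+(\bar\sx_t-c_t)(c_t-m_{t-1}).
\]
The last product is nonnegative, because $c_t$ is the projection of $\bar\sx_t$ onto an interval containing $m_{t-1}$. Hence $\E W_T\le\bar R$.

By \eqref{inf}, $\E m_T^2\le1/8$, and so $\Prob(|m_T|>1/2)\le1/2$. The posterior mean is frozen once it leaves $[-1/2,1/2]$. Thus all iterations are live with probability at least $1/2$. Now \eqref{vio} gives
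\[
\E[\CCV(T)]\ge\varpi(T/32-4\bar R)\ge\varpi T/64\ge10^{-6}T/\bar R.
\]

(iii) Use the same construction with $c_t=0$ and with every iteration live. This is a mixture of admissible oblivious adversaries, and \eqref{inf} and \eqref{vio} still hold. Let $Z_t=\sum_{t'\le t}\frac1n\sum_i\sx_{i,t'}$.

If the losses after iteration $t$ are replaced by zero, the first $t$ iterations are unaffected, and the final regret is at least $W_t-\varsigma Z_t$. The hypothesis and a union bound over $t$ therefore give
\[
\Prob\big(W_t-\varsigma Z_t>\bar R\text{ for some }t\le T\big)\le1/16.
\]
Let $t^*$ be the first $t$ with $W_t>\bar R$, or $T$ if there is none. Then $W_{t^*}\le\bar R+1\le2\bar R$, and \eqref{inf} gives $\E m_{t^*}^2\le1/4$.

The event $\mathcal{A}=\{W_T>\bar R\}$ belongs to $\mathcal{H}_{t^*}$. On it, at least one of the two signs makes $W_{t^*}-\varsigma Z_{t^*}$ exceed $\bar R$. Consequently
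\[
\frac1{16}\ge\E\Big[\mathbf{1}_{\mathcal{A}}\frac{1-|m_{t^*}|}2\Big]\ge\frac{\Prob(\mathcal{A})}2-\frac14,
\]
so $\Prob(\mathcal{A})\le5/8$. By \eqref{vio},
\[
\E[\CCV(T)]\ge\tfrac38\varpi(T/16-4\bar R)\ge\varpi T/64.
\]
Some adversary in the mixture attains at least this value, which proves \eqref{lb}.\hfill$\square$

\end{document}
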